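# Tie-Breaking in Stationary Capacity Expansion Is Possible for Three Products and Impossible for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly growing demands for $k$ products are to be met forever, at least discounted cost, from a fixed finite menu of facilities with rational costs and integer capacity vectors. We prove that for $k\le 3$ some optimal strategy is eventually cyclic. At any fixed computable interest rate, a finite algorithm then finds all optimal initial decisions, whether or not they tie. For $k\ge4$ and any interest rate, there is a menu for which no algorithm can find an optimal initial decision from the initial capacity, even on instances whose finite horizon optimal sets converge. The positive result extends to every $k$ at sufficiently low interest rates if an associated linear program has unique primal and dual solutions. Without that condition, a single menu, with a larger fixed number of products, is unsolvable at all interest rates at once.

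## 1 Introduction

A planner with an unbounded horizon has only to make the next decision, but the merit of that decision depends on the entire future. When costs are discounted and one initial decision is strictly best, sufficiently accurate approximations will identify it. When two decisions tie, approximation never separates them, and it does not reveal that they tie. The basic question is whether some other finite procedure can be relied on to produce an optimal initial decision.

Ryan, Bean and Smith [1987, 1992] proposed solving longer and longer finite horizon problems and breaking ties lexicographically. Their 1987 report proves finite termination under two hypotheses: the problem has regeneration points, and its finite horizon optimal sets converge to the infinite horizon optimal set. Their leading example is the knapsack problem of Shapiro and Wagner [1967], which includes capacity expansion for one product with linear demand. There ties do no harm, and it is optimal to install one facility over and over.

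It is natural to attribute this good behavior to stationary integer data. The obstruction to solvability characterized by Lortz, Dolinskaya, Ghate and Smith [2015] comes from the unseen part of a forecast, and a stationary problem has no unseen part. Undiscounted integer programs have periodic asymptotic solutions with any number of constraints (Gomory [1965], Shapiro [1970]). Bean and Smith [1984] take eventually cyclic optima as a hypothesis for their theorem on almost all interest rates.

In this paper we let each facility supply several products, as a reservoir supplies water and power, and leave the rest of the knapsack model unchanged. We determine exactly how many products can be handled.

* With at most three products, some optimal strategy is eventually cyclic. For any computable interest rate, a finite algorithm finds one, together with all optimal initial decisions (Theorem 6).
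* With four products, both conclusions fail. For each interest rate there is a menu on which no algorithm finds an optimal initial decision for every initial capacity. This holds even on instances whose optimal sets converge (Theorem 9). Thus no choice of algorithm can remove the regeneration hypothesis from the termination theorem of Ryan, Bean and Smith.

The four product menu depends on the interest rate and is heavily discounted over the life of a facility. We therefore also study a fixed menu at low rates. If the linear program for divisible facilities has unique primal and dual solutions, the positive result holds for any number of products at all sufficiently low rates (Theorem 12). The uniqueness condition cannot be dropped: one menu, with unit costs and a larger number of products, is unsolvable at every rate (Theorem 15).

To our knowledge, neither side of this boundary was known. Related negative results concern richer models. Nachbar and Zame [1996] construct computable strategies in discounted repeated games that have no computable best response. Chatterjee, Henzinger and Otop [2019] prove undecidability for the long-run average cost of vector addition systems with control states and state-dependent prices on the counters. Boldrin and Montrucchio [1986] show that heavy discounting permits very complicated optimal dynamics when the return function can be chosen freely. In our model every facility is always available at a constant price. Our reductions use the machines of Minsky [1967], the ordered rule lists of Conway [1987], and the zero test of Lasota [2022], which builds on Czerwiński and Orlikowski [2021].

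Section 2 states the problem. Section 3 gives an algorithm and a condition under which it stops. Section 4 verifies the condition for three products, and Section 5 proves impossibility for four. Section 6 treats low interest rates, and Section 7 concludes.

## 2 Problem Definition and Assumptions

Let $\mathbb N=\{0,1,\ldots\}$ and $\mathbf 1=(1,\ldots,1)$. There are $k$ products, and the cumulative demand for each at time $t$ is $t$. A *menu* consists of facilities $j=1,\ldots,m$. Facility $j$ has a rational cost $F_j>0$ and adds the capacity vector $X_j=(X_{j1},\ldots,X_{jk})\in\mathbb N^k$. Each product is supplied by some facility. Capacity is permanent and shortages are forbidden. Rational capacities and positive rational demand rates reduce to this case by a change of units. The interest rate is $r>0$, and $\alpha=e^{-r}$.

A *strategy* is a sequence $\pi=(\pi_1,\pi_2,\ldots)$ of facilities, called its *policies*. Given an initial capacity $x\in\mathbb N^k$, put
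$$x^0=x,\qquad x^n=x^{n-1}+X_{\pi_n},\qquad t_n=\min_i x_i^n .$$
Postponing an installation lowers its cost, so $\pi_{n+1}$ is installed at the last feasible moment, the *epoch* $t_n$. The problem is
$$V(x)=\inf_\pi\ \sum_{n=0}^\infty F_{\pi_{n+1}}\alpha^{t_n}.$$
The $T$-horizon problem counts only the terms with $t_n<T$. The optimal sets are $\Pi^*$ and $\Pi^*(T)$, and their sets of initial policies are $\Pi_1^*$ and $\Pi_1^*(T)$.

We use two notions from Ryan, Bean and Smith [1987]. Hausdorff convergence $\Pi^*(T)\to\Pi^*$ means that, for each $L$, the two sets have the same truncations to $L$ policies once $T$ is large. A *general forecast horizon* is a time from which on $\Pi_1^*(T)\subseteq\Pi_1^*$.

Let $M$ be the largest capacity entry in the menu, and put
$$F_0=\min_jF_j,\qquad A=\sum_jF_j,\qquad B=A/(1-\alpha).$$
Cycling through the menu shows that $V(x)\le B\alpha^{\min x}$. Also $V(x+\mathbf 1)=\alpha V(x)$. We therefore call the excess capacity $e=x-(\min x)\mathbf 1$ the *state*, and we assume that the initial capacity is a state. At $e$, facility $j$ has *duration* $\tau(e,j)=\min(e+X_j)\le M$. It leads to the state $e\oplus j=e+X_j-\tau(e,j)\mathbf 1$, and
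$$V(e)=\min_j\{F_j+\alpha^{\tau(e,j)}V(e\oplus j)\}.\tag{1}$$
A minimizer in (1) is *optimal at $e$*. A strategy is optimal if and only if each policy is optimal at the state where it is used. In particular, optimal strategies exist.

A $T$-optimal strategy, continued optimally from its first epoch at or after $T$, costs at most $V(e)+B\alpha^T$. Hence a general forecast horizon always exists. Any $T>0$ will do for which $B\alpha^T$ is less than the loss in (1) from each nonoptimal facility.

Let $V^N(x)$ be the least cost of the first $N$ installations. A minimizer satisfies $NF_0\alpha^{t_N}\le B$ and can be continued at cost at most $B\alpha^{t_N}$. Thus
$$V^N(x)\le V(x)\le V^N(x)+B^2/(NF_0).\tag{2}$$

For a finite word $w$ of facilities, $|w|$ is its length and $X(w)$ its total capacity. A strategy is *eventually cyclic* if it has the form $uw^\infty=uwww\cdots$. Its cost is infinite if $X(w)$ has a zero entry. Otherwise the epoch of each position in $w$ is eventually an affine function of the number of repetitions. The cost is then a rational function of $\alpha$, with rational coefficients that can be computed from the data.

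A real number is *computable* if an algorithm approximates it to any requested accuracy. For a fixed computable $r$, rational functions of $\alpha$ can be compared exactly. If $\alpha$ is algebraic, we use its minimal polynomial to test equality. If not, equality holds only for identical functions. Unequal values are ordered by approximation. For rational $r$ the second case always applies, by Lindemann's theorem, so $r$ may be part of the input.

## 3 A Stopping Rule Based on Relaxations

In this section we give an algorithm that recognizes ties by computing $V$ exactly. The following example shows that lexicographic selection from finite horizon optima already fails for two products.

**Example:** Let $\alpha=1/2$ and $x=(0,1)$. Let $X_1=(1,0)$, $F_1=2$, $X_2=(2,2)$ and $F_2=3$. Installation $n+1$ costs at least $4(\alpha^{x_1^n}-\alpha^{x_1^{n+1}})$, so an integer horizon $T$ costs at least $4(1-\alpha^T)$. Equality holds exactly when the installations before $T$ bring product 1 to level $T$ and include at most one copy of facility 1. Hence $1\in\Pi_1^*(T)$ exactly for odd $T$, and the lexicographic choice alternates forever.

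For a nonempty set $S$ of products, the *relaxation to $S$* is the problem obtained by deleting the other products. Write $V_S(x)$ for its value.

**Lemma 1** *We have $V_S\le V$. If $x_i\ge L$ for all $i\notin S$, then $V(x)\le V_S(x)+B\alpha^L$.*

**Proof:** Deleting products can only delay epochs, which gives the first claim. For the second, follow an optimal strategy of the relaxation until $\min_{i\in S}x_i^n\ge L$. The earlier epochs are the same in both problems, and the rest can be completed at cost at most $B\alpha^L$. ∎

Fix a family $\mathcal S$, possibly empty, of nonempty proper subsets of the products.

**Definition:** *A state $e$ is settled if, for some $S\in\mathcal S$, an eventually cyclic strategy from $e$ costs exactly $V_S(e)$ in the original problem. An escape is an optimal strategy, from any initial state, whose states are all distinct and unsettled.*

By Lemma 1, a strategy that settles a state is optimal from it.

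**Algorithm**

1. Set $N\gets1$.
2. Call facility $j$ *eliminated* at $e$ if
$$F_j+\alpha^{\tau(e,j)}V^N(e\oplus j)>V^N(e)+B^2/(NF_0).$$
Call $e$ *certified* if it is settled by some $uw^\infty$ with $|uw|\le N$.
3. Search from the initial state along facilities that are not eliminated, without continuing past certified states. If more than $N$ states are found, set $N\gets N+1$ and go to step 2.
4. Consider each way of assigning a surviving facility to every uncertified state found. Follow the assignment from the initial state, switching to a settling strategy if a certified state is reached. Return the cheapest of these eventually cyclic strategies.

**Theorem 2** *Suppose there is no escape.*

*(i) Every state has an eventually cyclic optimal strategy.*

*(ii) Suppose also that $r$ is computable, and that eventually cyclic optimal strategies can be computed for the relaxations in $\mathcal S$. Then the algorithm stops and returns an optimal strategy. The set $\Pi_1^*$ and a general forecast horizon can also be computed.*

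**Proof (i):** Choose one optimal facility at each state and follow these choices. The result is not an escape. It therefore repeats a state, after which it cycles, or reaches a settled state, where we switch to a settling strategy.

**(ii):** Every test in the algorithm compares rational functions of $\alpha$. By (2), an optimal facility is never eliminated, and a nonoptimal facility at a given state is eliminated for all large $N$.

Let $Z$ be the set of states reached from the initial state by optimal facilities, without continuing past settled states. If $Z$ were infinite, its breadth-first search tree would have an infinite branch by König's lemma. That branch would be an escape. So $Z$ is finite. For large $N$, every nonoptimal facility on $Z$ is eliminated and every settled state of $Z$ is certified. Step 3 then finds exactly $Z$, so the algorithm stops. Whenever it stops, one assignment in step 4 uses only optimal facilities, and this assignment yields an optimal strategy.

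Running the algorithm from each $e\oplus j$ evaluates all terms of (1) exactly. This gives $\Pi_1^*$ and, as noted in Section 2, a general forecast horizon. ∎

The next lemma is our means of finding settled states.

**Lemma 3** *Let $S\in\mathcal S$. Let $e^{(1)},e^{(2)},\ldots$ be states that agree on $S$ and whose other coordinates tend to infinity. Suppose that a word $uw$, with $w$ nonempty, begins an optimal strategy from each $e^{(l)}$. Suppose that, for some $\Delta$, $X(w)_i=\Delta$ for $i\in S$ and $X(w)_i\ge\Delta$ for $i\notin S$. Then $e^{(l)}$ is settled for all large $l$.*

**Proof:** For large $l$, the epochs along $uw$ are determined by the products in $S$. By the hypothesis on $X(w)$, this remains true along $uw^\infty$. Let $c$ and $c'>c$ be the costs of $u$ and $uw$, which are then independent of $l$. We have
$$V(e^{(l)})=c+V(e^{(l)}+X(u))=c'+V(e^{(l)}+X(uw)).$$
Let $l\to\infty$. By Lemma 1, the same equalities hold with $V_S$ in place of $V$. Writing $U=V_S(e^{(l)}+X(u))$, we get $U=c'-c+\alpha^\Delta U$. Hence $\Delta>0$, and $uw^\infty$ costs
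$$c+\frac{c'-c}{1-\alpha^\Delta}=c+U=V_S(e^{(l)}).\qquad∎$$

## 4 Problems with at Most Three Products

In this section we rule out escapes when $k\le3$. Excess capacity may grow without bound along an optimal strategy, so the problem does not reduce directly to a finite network. We take $\mathcal S$ to be the family of all nonempty proper subsets.

Let $G_i=V_{\{i\}}(0)$. Equation (1) for product $i$ alone gives
$$G_i=\min_j\{F_j+\alpha^{X_{ji}}G_i\}=\min_{j:\,X_{ji}>0}\frac{F_j}{1-\alpha^{X_{ji}}}.$$
Let $J_i$ be the set of minimizers, the turnpike policies for product $i$. Every sequence of facilities from $J_i$ is optimal for that relaxation.

For $k\ge2$, the *depth* of a state is its second smallest coordinate. A state of positive depth has exactly one zero coordinate, its *binding* product. If $i$ is binding and the depth is at least $L$, Lemma 1 gives
$$V(e)\le G_i+B\alpha^L,\qquad F_j+V(e+X_j)\ge F_j+\alpha^{X_{ji}}G_i .$$
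Hence there is $L_0>M$ with the following property. If $e$ has depth at least $L_0$ and binding product $i$, and $j$ is optimal at $e$, then
$$j\in J_i\qquad\text{and}\qquad e\oplus j=e+d^{ij},\quad\text{where } d^{ij}=X_j-X_{ji}\mathbf 1.\tag{3}$$
If also $d^{ij}\ge0$, then repeating $j$ forever costs $G_i$, and $e$ is settled.

**Lemma 4** *Let $k=3$. There are an integer $L$ and a linear function $\Phi(e)=\omega\cdot e$, with positive integer coefficients, such that*
$$\Phi(e\oplus j)\le\Phi(e)-1$$
*whenever $e$ is unsettled, $e$ has depth at least $L$, and $j$ is optimal at $e$.*

**Proof:** Number the products so that $G_1$ is largest, and take $L\ge L_0$. We need $\omega\cdot d^{ij}<0$ for the pairs $(i,j)$ that occur in (3) at unsettled states of depth at least $L$. For each such pair, $d^{ij}$ has a negative entry.

Suppose $j\in J_i$ and $d_1^{ij}\ge0$. Then
$$G_1\le\frac{F_j}{1-\alpha^{X_{j1}}}\le\frac{F_j}{1-\alpha^{X_{ji}}}=G_i\le G_1 .$$
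So $d_1^{ij}=0$, $j\in J_1$ and $d^{ij}=d^{1j}$. It suffices to choose $\omega_2,\omega_3$ for these pairs. All other pairs have $d_1^{ij}<0$ and are handled by then taking $\omega_1$ large.

Suppose first that no convex combination of the vectors $d^{1j}$, $j\in J_1$, is nonnegative. In the plane of coordinates 2 and 3, separate their convex hull strictly from the nonnegative quadrant. This gives $\omega_2,\omega_3\ge0$ with $\omega_2d_2^{1j}+\omega_3d_3^{1j}<0$ for all $j\in J_1$. After perturbing and scaling, both are positive integers.

Suppose instead that some convex combination is nonnegative. It can be taken rational. Hence there is a nonempty word $w$ over $J_1$ with $X(w)_2\ge X(w)_1$ and $X(w)_3\ge X(w)_1$. From a state with binding product 1 and depth at least $M|w|$, product 1 determines every epoch of $w^\infty$. The cost is $G_1$, so the state is settled. Take $L\ge M|w|$. Only pairs with $i\ne1$ now occur. For those under consideration, $d^{ij}$ vanishes in coordinates $1$ and $i$, so its remaining coordinate is negative. Thus $\omega_2=\omega_3=1$ will do. ∎

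**Lemma 5** *If $k\le3$, there is no escape.*

**Proof:** For $k=1$ there is only one state. Otherwise, suppose that $\pi$ is an escape, with states $e^0,e^1,\ldots$. The states are distinct, so their largest coordinates tend to infinity.

If $k=2$, the depth tends to infinity. At some step it increases from a value of at least $L_0$. There $d^{ij}\ge0$ in (3), so the state is settled. This is a contradiction.

Let $k=3$. Since $\Phi(e^n)\to\infty$, infinitely many $n$ satisfy
$$\Phi(e^{n'})\ge\Phi(e^n)\quad\text{for all }n'\ge n.\tag{4}$$
By Lemma 4, these states have depth less than $L$. Choose a subsequence $n_l$ of these indices along which the states agree on a fixed pair $S$ of products, while the third coordinate, say coordinate $h$, tends to infinity. By diagonalization, assume also that for each $s\ge1$ the policy $\pi_{n_l+s}$ equals a fixed facility $\sigma_s$ for all large $l$.

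Let $f^0$ agree with these states on $S$, with $f_h^0=0$. Define
$$y^s=f^0+X(\sigma_1\cdots\sigma_s),\qquad f^s=y^s-\Big(\min_{i\in S}y_i^s\Big)\mathbf 1\in\mathbb Z^3 .$$
For fixed $s$ and large $l$, the state $e^{n_l+s}$ is $f^s$ with $e_h^{n_l}$ added to coordinate $h$. Its depth is $\max_{i\in S}f_i^s$. Thus (4) gives $\Phi(f^s)\ge\Phi(f^0)$ for all $s$. Lemma 4 gives $\Phi(f^{s+1})\le\Phi(f^s)-1$ whenever $\max_{i\in S}f_i^s\ge L$.

It follows that $\max_{i\in S}f_i^s<L$ for infinitely many $s$. Infinitely many $f^s$ therefore agree on $S$. Their $h$-coordinates are integers bounded below. Hence there are $s<s'$ such that $f^s$ and $f^{s'}$ agree on $S$ and $f_h^{s'}\ge f_h^s$. Apply Lemma 3 with $u=\sigma_1\cdots\sigma_s$ and $w=\sigma_{s+1}\cdots\sigma_{s'}$. It shows that $e^{n_l}$ is settled for large $l$, a contradiction. ∎

**Theorem 6** *Let $k\le3$ and $r>0$. For every menu and initial capacity, some optimal strategy is eventually cyclic. For each computable $r$, there is an algorithm that takes the menu and initial capacity and returns, in finite time, such a strategy, the set $\Pi_1^*$, and a general forecast horizon.*

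**Proof:** Apply Theorem 2 and Lemma 5, using induction on $k$ to solve the relaxations. ∎

Repeated use of the algorithm produces the lexicographically least optimal strategy, one policy at a time.

## 5 Problems with Four Products

In this section we show that an optimal strategy for four products can carry out an arbitrary computation. Two products hold the counters of a machine, and its current label passes back and forth between the other two.

### 5.1 Counter Machines

A *two-counter machine* has finitely many labels and counters $c=(c_1,c_2)\in\mathbb N^2$. A *rule* $(q,q',\delta)$ moves from label $q$ to label $q'$ and adds $\delta$ to $c$. Labels are of three kinds.

* A *halting* label has no rule.
* A *plain* label has one rule, in which $\delta$ is zero or a unit vector.
* A *test* label for counter $i$ has two rules. Its *decrement rule* subtracts one from $c_i$ and is executed if $c_i>0$. Its *zero rule* has $\delta=0$ and is executed if $c_i=0$.

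We use the following theorem of Minsky [1967, Chapter 14]. For every partial computable function $\varphi:\mathbb N\to\{0,1\}$ there is a machine with a starting label $q_0$ and two halting labels $h_0,h_1$. Started with $c=(2^a,0)$, it reaches $h_{\varphi(a)}$ if $\varphi(a)$ is defined, and it runs forever otherwise.

Let $\psi_0,\psi_1,\ldots$ be a standard enumeration of the partial computable functions, and fix
$$\varphi(a)=1-\min\{1,\psi_a(a)\}.$$
The domain of $\varphi$ is the halting set, whose complement is not computably enumerable. Moreover, *$\varphi$ has no total computable extension*, since a total $\psi_a$ differs from $\varphi$ at $a$. This is the classical construction of recursively inseparable sets. Fix a machine $\mathcal M$ for $\varphi$.

### 5.2 Construction of the Menu

Route every rule of $\mathcal M$ through a new plain label, so that each step becomes two. Make $h_1$ a plain label leading to $h_0$. Number the labels $1,\ldots,Q$, with $h_0=1$. The machine now reaches label 1 exactly when $\varphi(a)$ is defined, and the number of steps it takes has the parity of $\varphi(a)$.

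Add a *halting rule* $(1,1,0)$ and a *start rule* $(0,q_0,0)$, where $0$ is a new label. List all rules $(q,q',\delta)$ in order of decreasing $q$, placing each decrement rule before the corresponding zero rule. Each rule gives a *left* and a *right* facility, with displacements in $\mathbb Z^4$
$$v=(-q,\,q',\,\delta)\qquad\text{and}\qquad v=(q',\,-q,\,\delta),$$
respectively. Both facilities of the $n$th rule have *rank* $2n$, except that the right halting facility has rank $2n+1$. The two start facilities have the largest rank, say $R$.

Put $D=Q+1$. Choose an integer $K$ with $b=\alpha^K\le1/(12R)$, and a rational $\epsilon$ with $2b^D<\epsilon<3b^D$. The menu is
$$X_j=K(D\mathbf 1+v_j),\qquad F_j=1+\epsilon\,\mathrm{rank}(j).$$
All capacities are positive.

A *configuration* is a vector $z=(q,0,c)$ or $z=(0,q,c)$, with $q$ a label and $c\in\mathbb N^2$. Facility $j$ is *enabled* at $z$ if $z+v_j\ge0$. Its duration at the state $Kz$ is $K(D+\min(z+v_j))$. This is at least $KD$ if $j$ is enabled, and at most $K(D-1)$ if it is not.

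**Lemma 7** *Let $z$ be a configuration. For the infinite horizon, and for every horizon $T>KD$, each optimal initial policy at $Kz$ has least rank among the enabled facilities and is itself enabled.*

**Proof:** Repeating a start facility shows that $V(e)\le(1+R\epsilon)/(1-b^D)<2$ at every state. Start facilities are always enabled. Let $j$ be an enabled facility of least rank. Beginning with $j$, we can achieve a cost of at most
$$F_j+2b^D<1+(3R+2)b^D<1+b^{D-1}.\tag{5}$$
A facility of higher rank costs at least $F_j+\epsilon>F_j+2b^D$ by itself. A facility that is not enabled is followed by a second installation no later than time $K(D-1)$. The two together cost at least $1+b^{D-1}$. ∎

Consider a configuration $(q,0,c)$ with $q\ge1$. No facility of a larger label is enabled, and neither is a right facility of label $q$. A left decrement facility of label $q$ is enabled exactly when its counter is positive. So the enabled facility of least rank is the left facility of the rule that the machine executes. It has duration exactly $KD$ and leads to $(0,q',c+\delta)$. At $(0,q,c)$ the same holds with left and right exchanged.

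Take the initial capacity
$$x(a)=K(0,0,2^a,0).$$
Here only the two start facilities are enabled. By Lemma 7, only two strategies can be optimal. The strategy $\pi^0$ moves to $(q_0,0,2^a,0)$ and then follows the machine. The strategy $\pi^1$ is its *mirror image*, obtained by exchanging left and right facilities.

**Lemma 8** *The following hold for the initial capacity $x(a)$.*

*(i) If $\varphi(a)$ is defined, then $\Pi^*=\{\pi^{\varphi(a)}\}$. Otherwise $\Pi^*=\{\pi^0,\pi^1\}$.*

*(ii) If the machine has not reached label 1 after $n$ steps, then both start facilities belong to $\Pi_1^*(T)$ for $KD<T\le nKD$.*

*(iii) $\Pi^*(T)\to\Pi^*$.*

**Proof (i):** The two strategies have the same epochs, and their costs agree until label 1 is reached. From then on, each alternates between the two halting facilities, and they do so in opposite phases. The strategy that uses the cheaper, left facility first is strictly better. This is $\pi^0$ exactly when the machine took an even number of steps.

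**(ii):** Let $\pi$ be $T$-optimal. By Lemma 7 and the principle of optimality, it follows $\pi^0$ or $\pi^1$ until the epoch $t$ with $0<T-t\le KD$. At that epoch the machine's next facility $j$ would complete the horizon at cost $F_j\alpha^t$.

The facility that $\pi$ installs there consequently has rank at most that of $j$. The current label is at least 2, so this is not a halting facility. If another installation followed before $T$, the facility would not be enabled. The remaining cost would be at least $(1+b^{D-1})\alpha^t$, which is too large by (5).

So $\pi$ installs no halting facility before $T$. Its mirror image has the same $T$-horizon cost and the other initial policy.

**(iii):** For $T>KD$, every $T$-optimal strategy agrees with $\pi^0$ or $\pi^1$ in all policies installed before $T-KD$. If $\varphi(a)$ is undefined, both possibilities occur, by (ii). If $\varphi(a)$ is defined, only $\pi^{\varphi(a)}$ occurs beyond a general forecast horizon. ∎

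**Theorem 9** *For every $r>0$ and $k\ge4$, there are a menu with $k$ products and a computable sequence of initial capacities $x(0),x(1),\ldots$ with the following properties.*

*(i) Each instance has at most two optimal strategies, and $\Pi^*(T)\to\Pi^*$.*

*(ii) No algorithm returns an optimal initial policy for every $x(a)$.*

*(iii) For some $a$, no optimal strategy is eventually cyclic.*

**Proof:** Duplicating a product changes no epoch, so we may take $k=4$. Part (i) is contained in Lemma 8. An algorithm as in (ii) would return the initial policy of $\pi^0$ or of $\pi^1$. Recording which one would give a total computable extension of $\varphi$.

For (iii), note that a run of the machine has rule sequence $uw^\infty$ if and only if three conditions hold: the run begins with $uw$; the net change over $w$ is nonnegative in both counters; and the net change is zero in every counter that has a zero rule in $w$. These conditions can be checked in finite time. If every nonhalting run were eventually cyclic, a search over $u$ and $w$ not containing the halting rule would enumerate the complement of the halting set. Hence some nonhalting run is not eventually cyclic, and neither are its strategies $\pi^0$ and $\pi^1$. ∎

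Initial excess capacity is not essential. We may start from zero and put $\delta=(2^a,0)$ in the start rule, so that the input is part of the menu. The proofs are unchanged.

**Corollary 10** *For the instances of Theorem 9:*

*(i) Uniqueness of the optimal initial policy is undecidable.*

*(ii) No total computable function of $a$ gives a general forecast horizon for all the instances with a unique optimum.*

*(iii) If $r$ is rational and ZFC set theory is consistent, there is an instance in which no particular facility can be proved in ZFC to be an optimal initial policy.*

**Proof:** By Lemma 8(i), uniqueness is equivalent to halting. By Lemma 8(ii), a function as in (ii) would give a computable bound on the lengths of halting runs. For (iii), inequality (2) shows that a nonoptimal facility can always be proved nonoptimal by a finite calculation. A consistent ZFC therefore never proves it optimal. If each instance had a provably optimal initial policy, a search through proofs would contradict Theorem 9(ii). ∎

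## 6 Low Interest Rates

The menu of Section 5 makes the planner nearly myopic. In this section we fix the menu and let the planner be as patient as we please. The relevant object is the *static program*
$$\lambda=\min\{F\cdot y:\ Xy\ge\mathbf 1,\ y\ge0\}=\max\{p\cdot\mathbf 1:\ p\cdot X_j\le F_j\text{ for all }j,\ p\ge0\},$$
where $X$ is the matrix with columns $X_j$. Its value $\lambda>0$ is the least rate of spending when facilities are divisible.

### 6.1 Menus without Static Ties

Assume that the static program has a unique primal solution $y^*$ and a unique dual solution $p$. Let $P=\{i:p_i>0\}$. Every solvable linear program has a strictly complementary optimal pair (Goldman and Tucker [1956]). Hence $(Xy^*)_i>1$ for $i\notin P$. We need two constants that depend only on the menu.

For $i\in P$, delete constraint $i$, and let $y^{(i)}$ be an optimal solution of the resulting program, with value $\lambda_i$. Then $\lambda_i<\lambda$, since otherwise the static program would have a dual solution vanishing at $i$. Put
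$$\eta=\min_{i\in P}(\lambda-\lambda_i)>0 .$$

There is also $\theta>0$ such that, for $y\ge0$,
$$F\cdot y\le\lambda+\theta\ \text{ and }\ (Xy)_i\ge1-\theta\ \ (i\in P)\quad\Longrightarrow\quad(Xy)_i>1\ \ (i\notin P).\tag{6}$$
Otherwise, compactness gives $y'\ge0$ with $y'\ne y^*$, $F\cdot y'\le\lambda$, and $(Xy')_i\ge1$ on $P$. Points near $y^*$ on the segment to $y'$ would then be further primal solutions.

The proof of the next lemma is a form of the value-loss argument of turnpike theory (McKenzie [1976]).

**Lemma 11** *If $rA<\eta$, the state coordinates in $P$ are bounded along each optimal strategy. The same holds for the relaxation to $P$.*

**Proof:** Fix a state $e$ and $i\in P$, and put
$$y(t)=\min\{t,e_i\}\,y^{(i)}+\max\{t-e_i,0\}\,y^* .$$
Then $e+Xy(t)\ge t\mathbf 1$. Keeping $\lfloor y_j(t)\rfloor+1$ copies of each facility $j$ in place at time $t$ therefore meets demand, with cumulative spending at most $F\cdot y(t)+A$. Postponing these installations to their epochs and discounting gives
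$$rV(e)\le\lambda+rA-\eta(1-\alpha^{e_i}).\tag{7}$$

Let $j$ be optimal at $e$, with duration $\Delta$ and next state $e'$. Since $1-\alpha^\Delta\le r\Delta$, equation (1) gives
$$F_j\le V(e)-V(e')+\Delta\,rV(e').\tag{8}$$
Also $p\cdot e'-p\cdot e=p\cdot X_j-\Delta\lambda\le F_j-\Delta\lambda$. Hence $\Lambda(e)=p\cdot e+V(e)$ satisfies
$$\Lambda(e')-\Lambda(e)\le\Delta\,(rV(e')-\lambda).$$
Choose $H$ with $\eta(1-\alpha^H)\ge rA$. If $e_i'\ge H$ for some $i\in P$, then (7) gives $\Lambda(e')\le\Lambda(e)$. Otherwise $\Lambda(e')\le\lambda H+B$. So $\Lambda$ is bounded along the strategy, and so are the coordinates in $P$.

Since $V_P\le V$, inequality (7) holds for the relaxation as well. The rest of the argument applies to it unchanged. ∎

**Theorem 12** *Let $k$ be arbitrary, and suppose that the static program of a menu has unique primal and dual solutions. If $0<r<\min\{\eta,\theta\}/A$, every initial capacity has an eventually cyclic optimal strategy. For each computable $r$ in this range, an algorithm computes such a strategy, the set $\Pi_1^*$, and a general forecast horizon from the initial capacity.*

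**Proof:** By Lemma 11, every optimal strategy of the relaxation to $P$ repeats a state. Theorem 2, with $\mathcal S$ empty, therefore applies to that relaxation. This finishes the proof if $P$ contains all products. Otherwise take $\mathcal S=\{P\}$, and suppose that there is an escape. Its coordinates in $P$ are bounded by some $H'$.

Consider $N$ consecutive policies of the escape, with total duration $\Delta$. Let $\nu\in\mathbb N^m$ count the facilities used. Summing (8) and using (7), we get
$$NF_0\le F\cdot\nu\le B+(\lambda+rA)\Delta .$$
Also $(X\nu)_i\ge\Delta-H'$ for $i\in P$. Thus $\Delta\to\infty$ as $N\to\infty$, uniformly in the position of the block. Since $rA<\theta$, we can fix $N$ so large that $y=\nu/\Delta$ always satisfies the hypotheses of (6). Every block of $N$ policies then raises each state coordinate outside $P$ by at least one.

Cut the escape into consecutive blocks of this length. Only finitely many restrictions of its states to $P$ occur, say $Z$. Among any $Z+1$ consecutive block boundaries, two have the same restriction. Hence infinitely many segments of at most $Z$ blocks begin and end with the same restriction. Infinitely many of these share both that restriction and their word $w$. Lemma 3, with $u$ empty, shows that some state of the escape is settled. So there is no escape, and Theorem 2 applies. ∎

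### 6.2 A Menu That Is Unsolvable at Every Rate

A patient planner may accept an early loss in exchange for many later gains. We now build a menu in which no such exchange is profitable at any rate. The machine is simulated in rounds of prescribed lengths. Each round ends with a small charge, and a false zero test brings the next charge forward.

Return to the unmodified machine $\mathcal M$ and take two copies, numbered $s=0,1$. In copy $s$, give $h_s$ a rule leading to itself with $\delta=0$, and leave $h_{1-s}$ without a rule. Add a root with two rules, each with $\delta=0$, leading to the two copies of $q_0$. The root and the labels of both copies are the *main nodes* of a directed graph.

Arcs of the graph change four counters $c_1,\ldots,c_4$, whose sum is the *total*. Replace each rule $(q,q',\delta)$ by a path from $q$ to $q'$ through six new nodes. Its first arc, the *rule arc*, adds
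$$(\delta_1,\ \delta_2,\ 1-\delta_1-\delta_2,\ 0)$$
to the counters and so raises the total by one. Its other arcs change nothing.

Let $i_0$ be the tested counter if the rule is a zero rule, and let $i_0=4$ otherwise. Let $i_1,i_2,i_3$ be the other counters. At each of the six nodes, attach a cycle of two arcs through a new side node. The first arc of the cycle transfers one unit between counters, and the second changes nothing. In order, the six transfers are
$$i_1\to i_0,\quad i_2\to i_1,\quad i_3\to i_2,\qquad i_2\to i_3,\quad i_1\to i_2,\quad i_0\to i_1 .$$
The twelve new nodes form the *chain* of the rule. This is the zero test of Lasota [2022], with one more counter. A walk is *legal* if its counters are nonnegative throughout.

**Lemma 13** *A legal walk within a chain, with total $H$, makes at most $4H+7$ node visits. If it starts at the first node of the chain, it makes at most $4H+6$. There is a legal walk from the first node to the sixth with exactly $4H+6$ visits if and only if $c_{i_0}=0$ initially. That walk is unique and restores all counters.*

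**Proof:** Among the first three cycles, none adds to the source of a later one. The same is true among the last three. Each group therefore makes at most $H$ transfers. Each transfer accounts for at most two visits beyond the six along the path, and a start at a side node accounts for one more. This gives both bounds.

From the first node, the first group makes at most $H-c_{i_0}$ transfers. Equality in the second bound therefore requires that $c_{i_0}=0$ and that each cycle empty its source. In that case the bound is attained, and the second group undoes the first. ∎

The menu has one product for each node, one for each counter, and one *toll* product. It has one facility for each arc. The displacement $v_j$ of arc $j$ is defined as follows.

* On the node products it is $-3$ at the tail of the arc, $+3$ at its head, and zero elsewhere.
* On the counter products it is three times the change made by the arc.
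* On the toll product it is $+1$ if the arc leaves a main node, $-1$ if it enters one, and zero otherwise.

Set
$$X_j=4\cdot\mathbf 1+v_j,\qquad F_j=1 .$$
All capacity entries lie between 1 and 10. Let $z^0$ equal $3$ at the root, $3\cdot2^a$ at counter 1, $-1$ at the toll, and zero elsewhere. The initial capacity is $x(a)=\mathbf 1+z^0$. For any strategy, put $z^n=z^{n-1}+v_{\pi_n}$ and $g_n=-\min z^n$. Then
$$t_n=4n+1-g_n .$$

The node and counter coordinates of $z^n$ are multiples of 3, and the node coordinates sum to 3. The toll coordinate is minus one third of the sum over main nodes. We read the counters from $z^n$ by dividing by 3.

Call $n$ *bad* if some node or counter coordinate of $z^n$ is negative. Then $g_n\ge3$. Otherwise $n$ is *good*, and exactly one node has a nonzero coordinate. We call that node the *position*. For good $n$, we have $g_n=1$ if the position is main and $g_n=0$ if it is not. If $n-1$ and $n$ are both good, then $\pi_n$ is an arc from the one position to the other.

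Define
$$N_0=0,\qquad N_i=N_{i-1}+4(2^a+i)+7\quad(i\ge1),$$
$$W_n=g_0+\cdots+g_n,\qquad W_n^*=|\{i\ge0:N_i\le n\}| .$$

**Lemma 14** *Every strategy satisfies $W_n\ge W_n^*$ for all $n$.*

**Proof:** Call $n$ an *event* if $g_n>0$. Let $0=n_0<n_1<\cdots$ be the events. Fix $l$, and put $w=W_{n_l}$. Suppose that $\mu$ of the events up to $n_l$ are good and $\kappa$ are bad, so that $w\ge\mu+3\kappa$.

Only rule arcs change the total. If $\pi_n$ is a rule arc, then $n-1$ is an event or $n$ is bad. Hence, after $n_l$ and before the next event, the total is at most
$$2^a+\mu+2\kappa\le2^a+w-\kappa .$$
The positions at these indices form a legal walk in one chain. If $n_l$ is good, the walk starts at the first node of the chain. If $n_l$ is bad, then $\kappa\ge1$. In either case, Lemma 13 shows that there are at most $4(2^a+w)+6$ such indices. So the next event exists, and
$$n_{l+1}-n_l\le N_w-N_{w-1}.$$

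We have $n_0=N_0$ and $W_0=1$, and $W$ increases by at least one at each event. Induction on $l$ therefore gives $n_l\le N_{w-1}$ and $n_{l+1}\le N_w$. For $n_l\le n<n_{l+1}$ we conclude that $n<N_w$, so that $W_n^*\le w=W_n$. ∎

**Theorem 15** *There are a fixed menu, with all costs equal to 1 and all capacity entries in $\{1,\ldots,10\}$, and a computable sequence of initial capacities $x(a)$, with the following properties.*

*(i) For each $a$, the set $\Pi^*$ has at most two elements and is the same for all $r>0$.*

*(ii) No algorithm returns an optimal initial policy for every $x(a)$.*

*(iii) None of these instances has an eventually cyclic optimal strategy.*

**Proof:** Put $\beta=\alpha^4$. For integers $g\ge0$ we have $\alpha^{1-g}\ge\alpha+(1-\alpha)g$, with equality exactly when $g\le1$. By Lemma 14, the cost of any strategy satisfies
$$\sum_n\beta^n\alpha^{1-g_n}\ \ge\ \frac{\alpha}{1-\beta}+(1-\alpha)(1-\beta)\sum_n\beta^nW_n\ \ge\ \frac{\alpha}{1-\beta}+(1-\alpha)(1-\beta)\sum_n\beta^nW_n^* .$$
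Equality holds throughout if and only if the strategy is a legal walk that visits main nodes exactly at the indices $N_0,N_1,\ldots$. Call such a strategy *perfect*. This property does not involve $r$.

The $i$th chain traversed by a legal walk from the root has total $2^a+i$. A walk is therefore perfect exactly when every traversal attains the bound $4H+6$ of Lemma 13. It then uses a zero rule only when the tested counter is zero, and each chain restores the counters. By legality, it uses a decrement rule only when the counter is positive. So a perfect strategy enters one copy $s$ and follows the run of $\mathcal M$ there.

Conversely, $c_4=0$ at every main node of that run. By Lemma 13, the run yields exactly one perfect strategy in copy $s$, unless it reaches $h_{1-s}$, which has no outgoing arc. Thus both copies contain a perfect strategy if $\varphi(a)$ is undefined, and only copy $\varphi(a)$ does otherwise.

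In particular, the lower bound is always attained, and $\Pi^*$ is the set of perfect strategies. This proves (i). The initial policy identifies the copy, so an algorithm as in (ii) would extend $\varphi$ to a total computable function. Finally, a perfect strategy uses rule arcs infinitely often, with gaps that tend to infinity. This proves (iii). ∎

## 7 Conclusions

For capacity expansion with a stationary integer menu and linear demand, the number of products decides whether ties can always be broken. With at most three products, an eventually cyclic optimum exists, and at any computable interest rate it can be found exactly. With four, an optimal initial decision cannot be computed in general, even when the whole future is known and the finite horizon optimal sets converge. The possibility of a tie is the only obstacle, since (2) eventually identifies an optimal initial decision whenever it is unique.

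Low interest rates restore solvability for any number of products when the static program has unique primal and dual solutions. They need not do so otherwise. We have not determined the least number of products for which a single menu is unsolvable at every rate; by Theorem 6 it is at least four. The computational complexity of the two and three product problems also remains open.
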